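\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\zh}{\hat{\bm z}}
\newcommand{\zt}{\tilde{\bm z}}
\newcommand{\toD}{\stackrel{D}{\to}}

\title{\bf A necessary and sufficient condition for asymptotic normality in circular local likelihood regression, and the limit laws beyond it}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the limit distribution of the local likelihood estimator with a circular covariate, for a general concave log-likelihood and a sine-polynomial of any degree. A condition of Lindeberg type is shown to be necessary and sufficient for the usual normal limit. The result extends the normality theorem of Alonso-Pena, Gijbels and Crujeiras beyond exponential families and exponentially decaying kernels, and it also corrects that theorem. For degree $p$, normality holds over their whole range of smoothing parameters exactly when the logarithm of the cumulant function grows no faster than $|\eta|^{2/p}$. For the von Mises kernel and a class of models including the Poisson and gamma cases, sharp thresholds for the concentration parameter are obtained. At and beyond these thresholds the limit is an explicit projection of a Gaussian vector. A truncation which always restores normality is given, and the results are extended to hyperspherical covariates.
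\end{abstract}

\section{Introduction}

Wind directions, times of day and stimulus orientations are recorded as angles, and regression on such covariates has to respect their periodicity (Mardia and Jupp, 2000). Di Marzio et al.\ (2009) fitted polynomials in $\sin(\Theta-\theta_0)$ by kernel weighted least squares, and Garc\'ia-Portugu\'es et al.\ (2016) studied a local linear version on the hypersphere. Alonso-Pena, Gijbels and Crujeiras (2022), hereafter AGC, combined sine-polynomials with the local likelihood method of Tibshirani and Hastie (1987) and Fan et al.\ (1998). Their Theorem~1 concerns the natural parameter of an exponential family and a kernel with exponential decay. It asserts asymptotic normality, for every degree $p$, whenever the concentration parameter satisfies
\begin{equation}\label{eq:range}
\kappa\to\infty,\qquad n\kappa^{-1/2}\to\infty .
\end{equation}
Extensions to other likelihoods and to hyperspheres are outlined there without full proofs.

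For real covariates, the corresponding theory is due to Fan et al.\ (1995), and Kong et al.\ (2010) treat general local polynomial M-estimators. On manifolds, Lee et al.\ (2026) prove asymptotic normality of the Nadaraya--Watson estimator. These works use compactly supported kernels. The standard kernel for circular data, the von Mises density, gives positive weight to every observation, and this changes the answer.

As an example, let $\Theta$ be uniform and let $Y$ be an independent Poisson variable with mean one. Fit a cubic at $\theta_0=0$ with the von Mises kernel and $\kappa=n$, which satisfies \eqref{eq:range}. A normal limit would make the cubic coefficient $\hat\beta_3$ of order $n^{5/4}$. An observation at a fixed angle $\theta$ has weight $e^{-n(1-\cos\theta)}$, but its fitted mean contains the factor $e^{\hat\beta_3\sin^3\theta}$, so the likelihood rules out coefficients of that size. Theorem~\ref{thm:limit} below shows that in fact $n^{-5/4}\hat\beta_3\to0$ in probability. Thus the theorem of AGC does not hold as stated.

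We replace it by a theorem which gives the normal limit under weaker regularity conditions, in exactly the cases where this limit is valid. The log-likelihood may be any concave function satisfying mild moment conditions, possibly misspecified or not differentiable, and the kernel may have polynomial tails. We then identify the exponential families for which \eqref{eq:range} suffices, and find the limit laws which appear in the usual models when it does not.

The proofs build on the convexity arguments of Pollard (1991) and Hjort and Pollard (1993). Projected Gaussian limits are classical for parameters on a boundary (Chernoff, 1954; Geyer, 1994; Brunel, 2025). Here the parameter is interior, and the constraint is created by observations of exponentially small weight. A related restriction arises in local likelihood density estimation (Loader, 1996), where the exponential of the local polynomial must be integrable against the kernel. To our knowledge, the criterion, the thresholds and the non-normal limits below are new.

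Section~\ref{sec:est} introduces the estimator and gives the criterion for normality. Section~\ref{sec:vm} describes the limit laws for the von Mises kernel. Truncated kernels and hyperspherical covariates are treated in Section~\ref{sec:ext}, and Section~\ref{sec:disc} closes with a discussion. Proofs are collected in the Appendix.

\section{Local likelihood estimation with a concave likelihood}\label{sec:est}

Let $(\Theta_i,Y_i)$, $i=1,\ldots,n$, be independent copies of $(\Theta,Y)$, where $\Theta$ has density $f$ and support $\cS$. We rotate the circle so that the point of estimation is $\theta_0=0$, and take angles in $(-\pi,\pi]$. The log-likelihood $l(\eta,y)$ is finite and concave for $\eta$ in an open interval $I$. It is extended by its limits to finite endpoints of $I$, and by $-\infty$ beyond them. Write $l'$ for its right derivative in $\eta$, and
\[
m(\eta,\theta)=-\E[l'(\eta,Y)\mid\Theta=\theta].
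\]
The target function $g$ satisfies $m(g(\theta),\theta)=0$. With weights $w(\theta)=K[\kappa(1-\cos\theta)]$, the estimator $\hat{\bm\beta}=(\hat\beta_0,\ldots,\hat\beta_p)^\top$ is any measurable maximizer of
\[
\mathcal L_p(\bm\beta)=\sum_{i=1}^n l\Big(\sum_{j=0}^p\beta_j\sin^j\Theta_i,\,Y_i\Big)w(\Theta_i),
\]
where terms of weight zero are omitted. It is defined arbitrarily if there is no maximizer. The von Mises kernel corresponds to $K(r)=e^{-r}$.

The coefficients being estimated are
\begin{equation}\label{eq:coef}
\beta_j^\circ=\frac1{j!}\frac{d^j}{ds^j}g(\arcsin s)\Big|_{s=0},
\end{equation}
and we put $\bar g(\theta)=\sum_{j=0}^p\beta_j^\circ\sin^j\theta$. For $j\le2$ we have $\beta_j^\circ=g^{(j)}(0)/j!$. AGC use this expression for all $j$, but, for instance, $\beta_3^\circ=[g'''(0)+g'(0)]/6$ and $\beta_4^\circ=[g^{(4)}(0)+4g''(0)]/24$.

Throughout, $p$ is fixed, $\kappa=\kappa_n$ satisfies \eqref{eq:range}, and the following conditions hold.
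\begin{itemize}
\item[C1.] The density $f$ is bounded, and it is continuous and positive at $0$.
\item[C2.] The function $g$ takes values in a compact subset of $I$ and has $p+1$ derivatives at $0$. Moreover, $\bar g(\cS)\subset I$.
\item[C3.] For some $\gamma>0$ and every compact $J\subset I$, the functions $\partial m/\partial\eta$ and $\E[|l'(\eta,Y)|^{2+\gamma}\mid\Theta=\theta]$ exist and are bounded on $J\times\cS$. The functions $\partial m/\partial\eta$ and $\E[l'(\eta,Y)^2\mid\Theta=\theta]$ are continuous at $(g(0),0)$, with values $\iota>0$ and $\sigma^2>0$.
\item[C4.] $0\le K(r)\le B(1+r)^{-a}$ for some $B>0$ and $a>p+1$, and $\int_0^\infty K(r)dr>0$.
\end{itemize}
The last part of C2 is void if $I=\R$; see Remark~\ref{rem:domain} for the other case.

\subsection{Asymptotic normality in the general case}

Set $h=\kappa^{-1/2}$ and $N=nh$. Coordinates are numbered from $0$ to $p$, and $\bm e_j$ denotes the $j$th unit vector. Let
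\[
\bm x(\theta)=(1,h^{-1}\sin\theta,\ldots,h^{-p}\sin^p\theta)^\top,\qquad \bm v=(1,v,\ldots,v^p)^\top .
\]
The matrices $\bm S_k=\int_\R\bm v\bm v^\top K^k(v^2/2)dv$, $k=1,2$, are positive definite by C4. Define
\[
\bm A=f(0)\iota\bm S_1,\qquad
\bm\Sigma=\frac{\sigma^2}{\iota^2f(0)}\bm S_1^{-1}\bm S_2\bm S_1^{-1},\qquad
\bm c^*=\beta_{p+1}^\circ\bm S_1^{-1}\int_\R\bm v\,v^{p+1}K(v^2/2)dv .
\]
The first lemma provides the centering and the bias.

\begin{lemma}\label{lem:center}
There are vectors $\bm c_n\to\bm c^*$ such that, for large $n$, the sine-polynomial $g_n=\bar g+h^{p+1}\bm c_n^\top\bm x$ satisfies $\E[w(\Theta)\bm x(\Theta)l'(g_n(\Theta),Y)]=\bm0$.
\end{lemma}

Note that $g_n-\bar g=O(h)$ uniformly. The normalized estimator $\zh$ and its usual linear approximation $\bm Z_n$ are given by
\[
\hat z_j=\sqrt N\big[h^j(\hat\beta_j-\beta_j^\circ)-h^{p+1}c_{n,j}\big],\qquad
\bm Z_n=\frac{\bm A^{-1}}{\sqrt N}\sum_{i=1}^n w(\Theta_i)\bm x(\Theta_i)l'(g_n(\Theta_i),Y_i).
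\]
Finally, let
\[
D(\delta)=l(g_n(\Theta),Y)+\delta\,l'(g_n(\Theta),Y)-l(g_n(\Theta)+\delta,Y),\qquad
\Delta=\frac{\sin^p\Theta}{\sqrt N h^p}.
\]
The variable $D(\delta)\in[0,\infty]$ measures the distance from the log-likelihood to its tangent. The variable $\Delta$ is the change in the fit at $\Theta$ caused by a unit change in $\hat z_p$.

\begin{theorem}\label{thm:main}
Under \eqref{eq:range} and C1--C4, a maximizer of $\mathcal L_p$ exists with probability tending to one, and $\zh=O_P(1)$. Furthermore, the following statements are equivalent:
\begin{itemize}
\item[(i)] $\zh\toD N(\bm0,\bm\Sigma)$;
\item[(ii)] $\zh=\bm Z_n+o_P(1)$;
\item[(iii)] for every $t\in\R$ and $\epsilon>0$,
\begin{equation}\label{eq:L}
n\,\E\big[\min\{1,w(\Theta)D(t\Delta)\};\ |\Delta|>\epsilon\big]\to0 .
\end{equation}
\end{itemize}
\end{theorem}

The proof is given in Appendix~\ref{ap:main}. The criterion is usually easy to check.

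\begin{cor}\label{cor:suff}
Each of the following conditions implies $\zh\toD N(\bm0,\bm\Sigma)$:
\begin{itemize}
\item[(a)] $n\kappa^{-p-1/2}\to\infty$;
\item[(b)] $K$ has compact support;
\item[(c)] $I=\R$ and $\partial m/\partial\eta$ is bounded on $\R\times\cS$;
\item[(d)] $p\ge1$, $I=\R$, $K(r)\le Ce^{-cr}$ and $|m(\eta,\theta)|\le C\exp(C|\eta|^{2/p})$ for some $C,c>0$.
\end{itemize}
\end{cor}

Part (a) covers the order $\kappa\asymp n^{2/(2p+3)}$, at which $h^{p+1}$ and $N^{-1/2}$ are balanced, for every likelihood. Part (c) covers normal and logistic regression, and also quantile regression with a bounded, continuous and positive conditional density. Part (d), with $p\le2$, covers Poisson regression and gamma regression with the logarithmic link. The latter is used in the applications of AGC but lies outside their theorem, because the link is not canonical.

\subsection{The exponential family case}

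Suppose that the response follows a nondegenerate exponential family,
\begin{equation}\label{eq:expfam}
l(\eta,y)=\psi^{-1}[y\eta-b(\eta)]+c(y,\psi),
\end{equation}
with natural parameter $g(\Theta)$, and that $I$ is the interior of the natural parameter space. Then C3 follows from C2, with $\iota=\sigma^2=b''(g(0))/\psi$. After multiplying the $j$th coordinate by $j!$, statement (i) of Theorem~\ref{thm:main} is the conclusion of AGC, with the coefficients corrected as in \eqref{eq:coef}. The next result determines when it holds over their whole range.

\begin{theorem}\label{thm:exp}
Assume \eqref{eq:expfam}, C1 and C2, and let $p\ge1$. The following statements are equivalent:
\begin{itemize}
\item[(i)] $\zh\toD N(\bm0,\bm\Sigma)$ for every sequence satisfying \eqref{eq:range} and every kernel with exponential decay;
\item[(ii)] the same holds for every such sequence and the von Mises kernel;
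\item[(iii)] $I=\R$ and $\log(1+|b(\eta)|)=O(|\eta|^{2/p})$ as $|\eta|\to\infty$.
\end{itemize}
\end{theorem}

The proof is also in Appendix~\ref{ap:main}. For the Poisson family, (iii) holds exactly when $p\le2$. The argument of AGC controls a cubic remainder by treating the rescaled design vector as bounded. Without compact support its last entry reaches the order $\kappa^{p/2}$, and this is why a growth condition is needed.

\begin{remark}\label{rem:domain}
Suppose that $K>0$ and that $\bar g(\theta)$ lies outside the closure of $I$ for some $\theta\in\cS$. Once an observation falls near $\theta$, we have $\mathcal L_p=-\infty$ on a fixed neighborhood of $(\beta_0^\circ,\ldots,\beta_p^\circ)$. Hence $\hat{\bm\beta}$ is inconsistent for every choice of $\kappa$. For the gamma model with canonical link, full support and $p=1$, this happens whenever $|g'(0)|>|g(0)|$. So the last part of C2 cannot simply be dropped.
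\end{remark}

\section{Limit laws for the von Mises kernel}\label{sec:vm}

In this section $K(r)=e^{-r}$ and $p\ge1$. We consider likelihoods which fall off quickly on one side. Possibly after replacing $\eta$ by $-\eta$, assume that $\inf I=-\infty$, that $\sup_\theta|m(\eta,\theta)|$ grows at most polynomially as $\eta\to-\infty$, and that one of the following holds.
\begin{itemize}
\item[(E)] \emph{Exponential growth.} $I=\R$ and, for some $C,c>0$, all large $\eta$ and all $\theta$,
\[
m(\eta,\theta)\le Ce^\eta,\qquad \Prob[-l'(\eta,Y)\ge ce^\eta\mid\Theta=\theta]\ge c .
\]
In this case set $\varrho=1$ and $\omega(\theta)=1-\cos\theta$.
\item[(F)] \emph{Finite endpoint.} $I=(-\infty,\eta^*)$ with $\eta^*<\infty$. In this case set $\varrho=0$ and $\omega(\theta)=\eta^*-\bar g(\theta)$.
\end{itemize}
Case (E) includes the Poisson model, where $-l'=e^\eta-Y$. It also includes the gamma model with shape $\alpha$ and mean $e^{-\eta}$, where $-l'=\alpha(Ye^\eta-1)$. Case (F) includes the gamma, inverse Gaussian and negative binomial models with canonical links.

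\subsection{The projected Gaussian limit}

Define
\[
\lambda_{n,j}=\big(n\kappa^{2\varrho-j-1/2}\big)^{1/2},\qquad j=0,\ldots,p .
\]
Then $\lambda_{n,j}=h\lambda_{n,j-1}$, and $\lambda_{n,j}\to\infty$ for $j\le2\varrho$. Suppose that $\lambda_{n,j}\to\lambda_j\in[0,\infty]$ for each $j$, as is always true along a subsequence. We define a set $\cC\subset\R^{p+1}$ according to three cases.
\begin{itemize}
\item[1.] If $\lambda_p=\infty$, then $\cC=\R^{p+1}$.
\item[2.] If $\lambda_p<\infty$, and either $p$ is even or $\lambda_{p-1}=\infty$, then
\[
\cC=\{\bm z:\ z_p\sin^p\theta\le\lambda_p\omega(\theta)\text{ for all }\theta\in\cS\}.
\]
\item[3.] If $p$ is odd and $\lambda_{p-1}<\infty$, then $\cC$ consists of the $\bm z$ with $z_p=0$ for which some $y\in\R$ satisfies
\[
z_{p-1}\sin^{p-1}\theta+y\sin^p\theta\le\lambda_{p-1}\omega(\theta)\quad\text{for all }\theta\in\cS .
\]
\end{itemize}
The set $\cC$ is convex and contains $\bm0$. It is also closed: in case 3, angles of both signs bound $y$ whenever $\bm z$ is bounded. Let $\Pi_\cC$ be the projection onto $\cC$ in the norm $\|\bm z\|=(\bm z^\top\bm A\bm z)^{1/2}$.

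\begin{theorem}\label{thm:limit}
Under \eqref{eq:range}, C1--C3 and the assumptions of this section,
\[
\zh\toD\Pi_\cC(\bm Z),\qquad \bm Z=(Z_0,\ldots,Z_p)^\top\sim N(\bm0,\bm\Sigma).
\]
\end{theorem}

The proof is given in Appendix~\ref{ap:limit}.

\subsection{Explicit form and particular cases}

In all three cases, $\cC=\{\bm z:z_{p-1}\in J_{p-1},\ z_p\in J_p\}$ for two closed intervals, either of which may be $\R$. Let $\pi_j(Z_j)$ be the point of $J_j$ nearest to $Z_j$. Let $\bm H_j\in\R^{p+1}$ be the coefficient vector of the monic Hermite polynomial $\mathrm{He}_j$, for the weight $e^{-v^2/2}$. Let $q$ be the largest even integer not exceeding $p$.

\begin{cor}\label{cor:explicit}
The limit in Theorem~\ref{thm:limit} is
\begin{equation}\label{eq:hermite}
\Pi_\cC(\bm Z)=\bm Z-\sum_{j=p-1}^p[Z_j-\pi_j(Z_j)]\bm H_j .
\end{equation}
Moreover, for any sequence satisfying \eqref{eq:range}:
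\begin{itemize}
\item[(a)] $\zh$ has a nondegenerate normal limit if and only if $\lambda_{n,p}\to\infty$;
\item[(b)] $\hat z_0$, the normalized estimator of $g(0)$, has a normal limit if and only if $\lambda_{n,q}\to\infty$, and that limit is $N(0,\Sigma_{00})$.
\end{itemize}
If $\lambda_{n,q}\to\lambda_q<\infty$, then $J_q=(-\infty,\tau]$ with $0\le\tau<\infty$, and
\begin{equation}\label{eq:intercept}
\sqrt N\,[\hat\beta_0-g(0)]\toD Z_0-\mathrm{He}_q(0)(Z_q-\tau)^+ .
\end{equation}
\end{cor}

The limit in \eqref{eq:intercept} has nonzero mean, although the smoothing bias is negligible in this regime. Table~\ref{tab} lists the resulting thresholds.

\begin{table}[ht]
\centering\small
\caption{Necessary and sufficient conditions for asymptotic normality with the von Mises kernel, given \eqref{eq:range} and C1--C3.}\label{tab}
\begin{tabular}{lcc}
Model & Whole vector & Estimator of $g(0)$\\ \hline
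Normal, Bernoulli (canonical link) & always & always\\
Poisson, gamma (logarithmic link) & $n\kappa^{3/2-p}\to\infty$ & $n\kappa^{3/2-q}\to\infty$\\
Gamma, negative binomial (canonical link) & $n\kappa^{-1/2-p}\to\infty$ & $n\kappa^{-1/2-q}\to\infty$
\end{tabular}
\end{table}

Under (E) with full support the intervals are explicit. For $j\ge3$, differentiation with respect to $\cos\theta$ gives
\[
\mu_j:=\min_{\sin\theta\ne0}\frac{1-\cos\theta}{|\sin\theta|^j}=\frac{(j-1)^{j-1}}{j^{j/2}(j-2)^{j/2-1}},
\]
attained at $\cos\theta=1/(j-1)$. Hence $\tau=\lambda_q\mu_q$, where in case 3 we remove $y$ by averaging the constraints at $\pm\theta$. For odd $p$ and finite $\lambda_p$ we have $J_p=[-\lambda_p\mu_p,\lambda_p\mu_p]$.

Thus a cubic Poisson fit at its threshold is constrained by observations $60$ degrees away from the point of estimation. For a quartic Poisson fit with $n\kappa^{-5/2}\to\lambda^2<\infty$, $\lambda\ge0$,
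\[
\sqrt N\,[\hat\beta_0-g(0)]\toD Z_0-3\big(Z_4-\tfrac{27}{32}\lambda\big)^+ .
\]

\section{Extensions}\label{sec:ext}

\subsection{Truncated kernels}

Fix a sequence $M_n$ such that
\begin{equation}\label{eq:M}
M_n\to\infty,\qquad hM_n\to0,\qquad M_n^p/\sqrt N\to0 .
\end{equation}
For example, $M_n=\log\min(N,\kappa)$ works for every $p$. Discarding the observations beyond $hM_n$ restores normality and leaves the leading bias and variance unchanged.

\begin{prop}\label{prop:trunc}
Replace $w(\theta)$ by $w(\theta)\bm1\{|\theta|\le hM_n\}$. Under \eqref{eq:range} and C1--C4, even without the requirement $\bar g(\cS)\subset I$, Lemma~\ref{lem:center} holds with the same $\bm c^*$, and $\zh\toD N(\bm0,\bm\Sigma)$ with the same $\bm\Sigma$.
\end{prop}

\subsection{Hyperspherical covariates}

Let the covariate lie on $\mathbb S^d$. Denote by $\theta$ its angle with the point of estimation, and by $\bm s\in\R^d$ its projection onto the tangent space there, so that $|\bm s|=\sin\theta$. We fit a polynomial of degree $p$ in $\bm s$, with weights $K[\kappa(1-\cos\theta)]$.

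Now $N=nh^d\to\infty$, the vector $\bm x$ lists the monomials of degree at most $p$ in $\bm s/h$, and the kernel integrals are taken over $\R^d$. In C4 we require $a>p+(d+1)/2$. In C2 we require $g$ to be of class $C^{p+1}$ near the point of estimation. Its Taylor polynomial in $\bm s$ defines $\bar g$, and its Taylor term of degree $p+1$ replaces $\beta_{p+1}^\circ v^{p+1}$. Set
\[
\Delta=N^{-1/2}|\bm s/h|^p,\qquad \lambda_{n,j}=(n\kappa^{2\varrho-j-d/2})^{1/2}.
\]
In the definition of $\cC$, replace $z_j\sin^j\theta$ by $z_j(\bm s)$, the homogeneous part of degree $j$ of the polynomial with coefficients $\bm z$, and let $y$ be a form of degree $p$.

\begin{prop}\label{prop:sphere}
With these conventions, Lemma~\ref{lem:center} and Theorems~\ref{thm:main} and~\ref{thm:limit} hold on $\mathbb S^d$.
\end{prop}

In particular, Poisson regression with the von Mises--Fisher kernel has the limit $N(\bm0,\bm\Sigma)$ if and only if $n\kappa^{2-p-d/2}\to\infty$. If this quantity tends to zero and $p$ is even, the Gaussian vector is projected onto the cone of polynomials whose part of degree $p$ is nonpositive. Both propositions are proved in Appendix~\ref{ap:ext}.

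\section{Discussion}\label{sec:disc}

Whether a circular local likelihood estimator is asymptotically normal depends on the balance between the decay of the kernel and the growth of the likelihood. Under C1--C4, the normal approximation is valid when the concentration is tuned to the degree being fitted. Care is needed when the degree is raised while the concentration is kept fixed, as in one form of robust bias correction (Calonico et al., 2018). At the local linear order $\kappa\asymp n^{2/5}$, the estimator of $g(0)$ is non-normal from degree two under (F), and from degree four under (E). Proposition~\ref{prop:trunc} removes this difficulty.

The results are pointwise and concern deterministic concentrations and concave likelihoods. For the untruncated estimator, we have not treated the borderline case in which $\bar g$ touches an endpoint of $I$ without crossing it.

\appendix

\section{Preliminary results}

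In what follows $n$ is large, and $C,c$ are positive constants which do not depend on $n$. Functions of $\theta$ are considered on $\cS$, which contains a neighborhood of $0$, and the argument $\Theta$ is often omitted. For $\theta=hv$ we have
\begin{equation}\label{eq:basic}
\kappa(1-\cos\theta)\ge2v^2/\pi^2,\qquad w\le C(1+|v|)^{-2a},\qquad |\bm x|\le C(1+|v|)^p .
\end{equation}

\begin{lemma}\label{lem:int}
Let $k\ge1$ and $|\phi_n(hv)|\le C(1+|v|)^{(2p+1)k}$. Then $h^{-1}\E[w^k|\phi_n|]$ is bounded, and the contribution of $\{|\Theta|>hM\}$ to it tends to zero as $M\to\infty$, uniformly in $n$. If also $\phi_n(hv)\to\phi(v)$ locally uniformly, with $\phi$ continuous, then
\[
h^{-1}\E[w^k\phi_n]\to f(0)\int_\R K^k(v^2/2)\phi(v)dv .
\]
\end{lemma}

\begin{proof}
In the variable $v$ the integrand is bounded by $C(1+|v|)^{k(2p+1-2a)}$, which is integrable. This proves the first two claims. On $|\theta|\le hM$ substitute $v'=2h^{-1}\sin(\theta/2)$. Then $w=K(v'^2/2)$ exactly, while $v'-v\to0$ and $dv'/dv\to1$ uniformly. Let $n\to\infty$ and then $M\to\infty$.
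\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:center}]
On the ball $|\bm c-\bm c^*|\le1$ define
\[
\bm G_n(\bm c)=h^{-p-2}\E\big[w\,\bm x\,m(\bar g+h^{p+1}\bm c^\top\bm x,\Theta)\big].
\]
Since $h^{p+1}|\bm c^\top\bm x|\le Ch$, the first argument of $m$ and the values of $g$ stay in a fixed compact subinterval of $I$. By \eqref{eq:coef}, $g(\theta)-\bar g(\theta)=\beta_{p+1}^\circ\theta^{p+1}+o(|\theta|^{p+1})$ at $0$. Boundedness then gives $|g-\bar g|\le C|\theta|^{p+1}$ everywhere.

Because $m(g(\theta),\theta)=0$, condition C3 shows that $h^{-p-1}m(\bar g+h^{p+1}\bm c^\top\bm x,\theta)$, at $\theta=hv$, is bounded by $C(1+|v|)^{p+1}$. It converges locally uniformly to $\iota(\bm c^\top\bm v-\beta_{p+1}^\circ v^{p+1})$. Lemma~\ref{lem:int} yields $\bm G_n(\bm c)\to\bm A(\bm c-\bm c^*)$.

The $\bm G_n$ have Lipschitz constants at most $Ch^{-1}\E[w|\bm x|^2]\le C$, so the convergence is uniform on the ball. Hence $(\bm c-\bm c^*)^\top\bm G_n(\bm c)>0$ on its boundary, and Brouwer's theorem gives a zero $\bm c_n$ of $\bm G_n$. Uniform convergence forces $\bm c_n\to\bm c^*$.
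\end{proof}

The function $D$ is convex, nonnegative and lower semicontinuous, with $D(0)=0$. If $g_n+\delta\in I$, then
\begin{equation}\label{eq:D}
\begin{aligned}
D(\delta)&=\int_0^\delta[l'(g_n,Y)-l'(g_n+s,Y)]ds,\\
\E[D(\delta)\mid\Theta]&=\int_0^\delta[m(g_n+s,\Theta)-m(g_n,\Theta)]ds .
\end{aligned}
\end{equation}
Consequently there is $\epsilon_0>0$ such that, for $|\delta|\le\epsilon_0$,
\begin{equation}\label{eq:Dsmall}
\E[D(\delta)\mid\Theta]\le C\delta^2,\qquad \E[D(\delta)^2\mid\Theta]\le C|\delta|^{2+\gamma/(1+\gamma)} .
\end{equation}
For the second bound, note that $D(\delta)\le|\delta|X$ with $X=|l'(g_n,Y)-l'(g_n+\delta,Y)|$. Monotonicity of $l'$ gives $\E[X\mid\Theta]=|m(g_n+\delta,\Theta)-m(g_n,\Theta)|\le C|\delta|$. H\"older's inequality interpolates between this and $\E[X^{2+\gamma}\mid\Theta]\le C$.

Fix $M_n$ as in \eqref{eq:M}. Call an angle \emph{near} if $|\theta|\le hM_n$, and \emph{far} otherwise. Write $\delta_{\bm z}=N^{-1/2}\bm z^\top\bm x$, and let $D_i$ be the function $D$ for the $i$th observation. Define
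\[
R_n(\bm z)=\sum_{i:\,\Theta_i\text{ far}}w(\Theta_i)D_i(\delta_{\bm z}(\Theta_i)),\qquad
\Phi_n(\bm z)=\tfrac12\|\bm z-\bm Z_n\|^2+R_n(\bm z),
\]
where $\|\bm z\|^2=\bm z^\top\bm A\bm z$. The function $\Phi_n$ is lower semicontinuous, strongly convex and finite at $\bm0$. It therefore has a unique minimizer $\zt$, and
\begin{equation}\label{eq:strong}
\Phi_n(\bm z)\ge\Phi_n(\zt)+\tfrac12\|\bm z-\zt\|^2 .
\end{equation}
Taking $\bm z=\bm0$ gives
\begin{equation}\label{eq:energy}
\|\zt\|^2+\|\zt-\bm Z_n\|^2+2R_n(\zt)\le\|\bm Z_n\|^2 .
\end{equation}

\begin{lemma}\label{lem:rep}
We have $\bm Z_n\toD N(\bm0,\bm\Sigma)$, and both $\zt$ and $R_n(\zt)$ are $O_P(1)$. A maximizer of $\mathcal L_p$ exists with probability tending to one, and $\zh=\zt+o_P(1)$.
\end{lemma}

\begin{proof}
The vector $\bm A\bm Z_n$ is a sum of $n$ independent copies of $\bm\xi=N^{-1/2}w\bm x\,l'(g_n,Y)$, which is centered by Lemma~\ref{lem:center}. Lemma~\ref{lem:int} gives $n\E[\bm\xi\bm\xi^\top]\to f(0)\sigma^2\bm S_2$ and $n\E|\bm\xi|^{2+\gamma}=O(N^{-\gamma/2})$. Lyapunov's theorem and \eqref{eq:energy} prove the first sentence.

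Let $Q_n(\bm z)$ be defined like $R_n(\bm z)$, but with the near observations. For fixed $\bm z$ these satisfy $|\delta_{\bm z}|\le CM_n^p/\sqrt N\to0$. By \eqref{eq:D}, \eqref{eq:Dsmall} and Lemma~\ref{lem:int},
\[
\E Q_n(\bm z)\to\tfrac12\|\bm z\|^2,\qquad
\mathrm{Var}\,Q_n(\bm z)\le C(M_n^p/\sqrt N)^{\gamma/(1+\gamma)}\,h^{-1}\E[w^2|\bm x|^2]\to0 .
\]
Random convex functions which converge pointwise in probability to a finite deterministic function on an open convex set converge uniformly in probability on its compact subsets (Pollard, 1991). Hence $r_n(\bm z)=Q_n(\bm z)-\frac12\|\bm z\|^2$ is $o_P(1)$ uniformly on bounded sets.

Write the fitted polynomial as $g_n+\delta_{\bm z}$. Up to terms not involving $\bm z$, the function $-\mathcal L_p$ equals $-\bm z^\top\bm A\bm Z_n+Q_n(\bm z)+R_n(\bm z)$, and thus $\Phi_n(\bm z)+r_n(\bm z)$. Fix $\epsilon>0$. By \eqref{eq:strong}, its values on the sphere $\|\bm z-\zt\|=\epsilon$ exceed its value at $\zt$ by at least $\epsilon^2/2-o_P(1)$. It is convex and lower semicontinuous. So, with probability tending to one, it has a minimizer and all its minimizers lie inside that sphere.
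\end{proof}

\section{Proofs of Theorems 1 and 2 and Corollary 1}\label{ap:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:rep} gives existence, tightness and (ii)$\Rightarrow$(i). We link the remaining statements through the condition
\begin{equation}\label{eq:R}
R_n(\bm z)=o_P(1)\quad\text{for every }\bm z .
\end{equation}

\emph{Step 1: (iii) is equivalent to \eqref{eq:R}.} For $x\in[0,\infty]$ we have $\frac12\min(1,x)\le1-e^{-x}\le\min(1,x)$. Also,
\[
\E e^{-R_n(\bm z)}=\big(1-\E[1-e^{-wD(\delta_{\bm z})};\text{ far}]\big)^n .
\]
Therefore $R_n(\bm z)=o_P(1)$ if and only if
\begin{equation}\label{eq:R2}
n\E[\min\{1,wD(\delta_{\bm z})\};\text{ far}]\to0 .
\end{equation}
By \eqref{eq:M}, $|\Delta|>\epsilon$ implies that $\Theta$ is far. So \eqref{eq:R2} with $\bm z=t\bm e_p$ gives \eqref{eq:L}.

Conversely, let $\bm z\ne\bm0$, $t=\sum_j|z_j|$ and $\epsilon=\epsilon_0/t$. Then $|\delta_{\bm z}|\le t\max(N^{-1/2},|\Delta|)$. By \eqref{eq:Dsmall}, the event $|\Delta|\le\epsilon$ contributes at most $Ch^{-1}\E[w|\bm x|^2;\text{ far}]\to0$ to \eqref{eq:R2}. On its complement, $D(\delta_{\bm z})\le D(t\Delta)+D(-t\Delta)$ by convexity, and \eqref{eq:L} applies.

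\emph{Step 2: \eqref{eq:R} implies (ii).} On a cube, $R_n$ is bounded by its largest value at a vertex. Since $\bm Z_n$ is tight, \eqref{eq:R} gives $R_n(\bm Z_n)=o_P(1)$. Then
\[
\tfrac12\|\zt-\bm Z_n\|^2\le\Phi_n(\zt)\le\Phi_n(\bm Z_n)=R_n(\bm Z_n)=o_P(1).
\]

\emph{Step 3: (i) implies \eqref{eq:R}.} Put $U_n=\|\zt\|^2$ and $V_n=\|\bm Z_n\|^2$. Then $U_n\le V_n$, and under (i) they have the same limit law. Hence
\[
0\le\E[e^{-V_n}(V_n-U_n)]\le\E[e^{-U_n}-e^{-V_n}]\to0 .
\]
As $V_n$ is tight, $V_n-U_n=o_P(1)$, and \eqref{eq:energy} yields
\begin{equation}\label{eq:atpoint}
\zt-\bm Z_n=o_P(1),\qquad R_n(\zt)=o_P(1).
\end{equation}

To pass from the random point $\zt$ to a fixed point, we construct $k$ coupled samples. Each far observation is kept in all of them. Each near observation is replaced, independently in each sample, by a draw from the law of $(\Theta,Y)$ given that $\Theta$ is near. Every sample has the original distribution, and all of them have the same function $R_n$. Denote their statistics by $\bm Z_n^{(j)}$ and $\zt^{(j)}$, $j=1,\ldots,k$.

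The stacked vector $(\bm A\bm Z_n^{(j)})_{j\le k}$ is a sum of $n$ independent centered vectors satisfying Lyapunov's condition. The covariance between two different blocks is
\[
n\E[\bm\xi\bm\xi^\top;\text{ far}]+\frac{n\,\E[\bm\xi;\text{ near}]\,\E[\bm\xi;\text{ near}]^\top}{\Prob(\text{near})}.
\]
The first term tends to zero by Lemma~\ref{lem:int}. The second is $O(1/M_n)$, because $\E|\bm\xi|\le ChN^{-1/2}$ and $\Prob(\text{near})\ge chM_n$. Applying \eqref{eq:atpoint} to each sample, we find that $\zt^{(1)},\ldots,\zt^{(k)}$ converge jointly to independent $N(\bm0,\bm\Sigma)$ vectors, and that $\max_jR_n(\zt^{(j)})=o_P(1)$.

Fix $\bm z$. The $k$-tuples whose convex hull contains $\bm z$ in its interior form an open set. Its probability $P_k$ under the limit law tends to one as $k\to\infty$, since $\bm\Sigma$ is nonsingular. On that set, $R_n(\bm z)\le\max_jR_n(\zt^{(j)})$ by convexity. The portmanteau theorem gives $\limsup_n\Prob[R_n(\bm z)>\epsilon]\le1-P_k$ for each $\epsilon>0$. Letting $k\to\infty$ proves \eqref{eq:R}.
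\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:suff}]
Under (a) or (b), $\Delta\to0$ uniformly on $\{w>0\}$, so the expectation in \eqref{eq:L} is eventually zero. Under (c), \eqref{eq:D} gives $\E[D(\delta)\mid\Theta]\le C\delta^2$ for all $\delta$, and \eqref{eq:L} follows from the tail bound in Lemma~\ref{lem:int}.

Under (d), fix $t$ and $\epsilon$. On $|\Delta|>\epsilon$, \eqref{eq:D} gives $\E[D(t\Delta)\mid\Theta]\le C\Delta^2\exp(C|\Delta|^{2/p})$. Since $|\Delta|\le N^{-1/2}|v|^p$, the left side of \eqref{eq:L} is at most
\[
C\int_{|v|^p>\epsilon\sqrt N}v^{2p}\exp\{(CN^{-1/p}-c)v^2\}dv\to0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
By convexity, $|b'(\eta)|\le\max_\pm|b(\eta\pm1)-b(\eta)|$. So (iii) implies (i), by Corollary~\ref{cor:suff}(d). Clearly (i) implies (ii).

Suppose that (iii) fails, and take the von Mises kernel. Fix a closed arc $V\subset\cS\cap(0,\pi/2)$ of positive probability. It suffices to find a sequence satisfying \eqref{eq:range} and a fixed $t$ such that, for infinitely many $n$, $\Delta$ is bounded away from zero on $V$ and $wD(t\Delta)\ge1$ there. The left side of \eqref{eq:L} is then at least $n\Prob(\Theta\in V)$ for small $\epsilon$.

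If $I\ne\R$, take $\kappa^{p+1/2}=n$. Then $\Delta=\sin^p\Theta$, and $D(t\Delta)=\infty$ on $V$ for a suitable $t$.

If $I=\R$, there are $\eta_k$ of one sign with $|\eta_k|\to\infty$ and $|\eta_k|^{-2/p}\log|b(\eta_k)|\to\infty$. As $b$ has an affine minorant, $b(\eta_k)/|\eta_k|\to+\infty$. Put
\[
\kappa^{(k)}=\tfrac14\log b(\eta_k),\qquad n_k=\big\lceil(\kappa^{(k)})^{p+1/2}/\eta_k^2\big\rceil .
\]
Then $n_k(\kappa^{(k)})^{-1/2}\ge(\kappa^{(k)})^p/\eta_k^2\to\infty$. Pass to a subsequence on which $n_k$ is strictly increasing. Use $\kappa^{(k)}$ when $n=n_k$, and $\kappa=n$ otherwise, so that \eqref{eq:range} holds.

For $n=n_k$ we have $\Delta=[1+o(1)]|\eta_k|\sin^p\Theta$. Hence, for a suitable fixed $t$, the point $\eta_k$ lies between $g_n$ and $g_n+t\Delta$ on $V$. There,
\[
D(t\Delta)\ge\psi^{-1}[b(\eta_k)-b(g_n)-b'(g_n)(\eta_k-g_n)]\ge b(\eta_k)/(2\psi),
\]
while $w\ge e^{-2\kappa}=b(\eta_k)^{-1/2}$. Thus $wD(t\Delta)\to\infty$ uniformly on $V$, and (ii) fails.
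\end{proof}

\section{Proofs of Theorem 3 and Corollary 2}\label{ap:limit}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
We show that $R_n$ acts in the limit as the constraint $\bm z\in\cC$. Note that
\begin{equation}\label{eq:delta}
\kappa^{-\varrho}\delta_{\bm z}(\theta)=\sum_{j=0}^p\frac{z_j\sin^j\theta}{\lambda_{n,j}} .
\end{equation}

\emph{Step 1: a condition for a negligible penalty.} Let $\bm z_n$ be deterministic and bounded, and suppose that for some $\epsilon\in(0,1)$ and all large $n$,
\begin{equation}\label{eq:below}
\delta_{\bm z_n}(\theta)\le(1-\epsilon)\kappa^\varrho\omega(\theta)\quad\text{for all far }\theta\in\cS .
\end{equation}
We claim that $\E R_n(\bm z_n)\to0$. Write $\delta=\delta_{\bm z_n}$. Under (E), using \eqref{eq:Dsmall} for $|\delta|\le\epsilon_0$ and \eqref{eq:D} otherwise,
\[
\E[D(\delta)\mid\Theta]\le C\delta^2(1+|\delta|)^Ce^{\delta^+}.
\]
Under (F), \eqref{eq:below} gives $g_n+\delta\le\eta^*-\epsilon\min_\cS\omega+O(h)$, which stays away from $\eta^*$. The same bound then holds without the exponential factor. In both cases, \eqref{eq:basic} and \eqref{eq:below} yield
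\[
\E R_n(\bm z_n)\le C\int_{|v|>M_n}(1+|v|)^Ce^{-2\epsilon v^2/\pi^2}dv\to0 .
\]

\emph{Step 2: approximation of the points of $\cC$.} If $\lambda_j=\infty$, then
\begin{equation}\label{eq:neglig}
\sup_{\theta\in\cS,\,|\theta|\ge h}\frac{|\sin\theta|^j}{\lambda_{n,j}\omega(\theta)}\to0 .
\end{equation}
Indeed, the ratio is at most $C/\lambda_{n,j}$ under (F), and also under (E) when $j\ge2$. Under (E) with $j<2$ it is at most $Ch^{j-2}/\lambda_{n,j}=C/\sqrt N$.

Given $\bm z\in\cC$ and $\epsilon\in(0,1/2)$, choose $\bm z_n$ as follows.
\begin{itemize}
\item In case 1, take $\bm z_n=\bm z$. Do the same in case 2 when $p$ is odd and $\lambda_p=0$, where necessarily $z_p=0$.
\item In case 2 with $\lambda_p>0$, take $\bm z_n=(1-2\epsilon)\bm z$.
\item In case 3 with $\lambda_{p-1}>0$, take $\bm z_n=(1-2\epsilon)(\bm z+hy\bm e_p)$, with $y$ as in the definition of $\cC$.
\item In the remaining cases $\lambda_q=0$, so $q\ge2$. The constraints near $\theta=0$ give $z_q\le0$, and $z_j=0$ for $j>q$. Take $\bm z_n=\bm z-\epsilon\bm e_q$.
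\end{itemize}
For the first three choices, \eqref{eq:below} follows from \eqref{eq:delta}, \eqref{eq:neglig} and the definition of $\cC$, using $h/\lambda_{n,p}=1/\lambda_{n,p-1}$ in the third. For the last choice, the polynomial with coefficients $\bm z_n$ is fixed, has even degree and has a negative leading coefficient. Hence $\delta_{\bm z_n}\le C/\sqrt N$. Since $\kappa^\varrho\omega\ge c$ at far angles, \eqref{eq:below} holds again.

Letting $\epsilon$ vary, we conclude that every $\bm z'$ in a dense subset of $\cC$ is the limit of a deterministic sequence $\bm z_n$ with $R_n(\bm z_n)=o_P(1)$.

\emph{Step 3: the weak limit points of $\zt$ lie in $\cC$.} Only cases 2 and 3 need a proof. Fix $\theta\in\cS$ with $\sin\theta\ne0$. Choose neighborhoods $V_n$ of $\theta$ in $\cS$, shrinking to $\theta$ so slowly that $n\Prob(\Theta\in V_n)\to\infty$. They eventually consist of far angles. We claim that, with probability tending to one, there is an observed angle $\Theta_*\in V_n$ such that
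\begin{equation}\label{eq:wall}
\kappa^{-\varrho}\delta_{\zt}(\Theta_*)\le\omega(\theta)+o(1).
\end{equation}

Under (F) any observation in $V_n$ will do. Its weight is positive and $R_n(\zt)<\infty$, so $g_n(\Theta_*)+\delta_{\zt}(\Theta_*)\le\eta^*$.

Under (E) put $a_n=\kappa\sup_{V_n}\omega+\sqrt\kappa$. By (E), C3 and Markov's inequality, the event
\[
\Theta\in V_n,\qquad -l'(a_n,Y)\ge ce^{a_n},\qquad |l'(g_n,Y)|\le\kappa
\]
has probability at least $c\,\Prob(\Theta\in V_n)/2$. So, with probability tending to one, some observation satisfies it; let $\Theta_*$ be the angle of the first. If $g_n(\Theta_*)+\delta_{\zt}(\Theta_*)\ge a_n+1$, then \eqref{eq:D} and the monotonicity of $l'$ give
\[
R_n(\zt)\ge e^{-a_n+\sqrt\kappa}(ce^{a_n}-\kappa)\to\infty .
\]
Since $R_n(\zt)=O_P(1)$, this has vanishing probability, and \eqref{eq:wall} follows.

In case 2, multiply \eqref{eq:wall} by the bounded sequence $\lambda_{n,p}$. By \eqref{eq:delta} and the tightness of $\zt$,
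\[
\tilde z_p\sin^p\theta\le\lambda_p\omega(\theta)+o_P(1).
\]
In case 3, multiply by $\lambda_{n,p-1}$ instead and put $y_n=\tilde z_p/h$. This gives
\[
\tilde z_{p-1}\sin^{p-1}\Theta_*+y_n\sin^p\Theta_*\le\lambda_{p-1}\omega(\theta)+o_P(1).
\]
As $p$ is odd, one positive and one negative $\theta$ show that $y_n=O_P(1)$. Hence $\tilde z_p=o_P(1)$, and $\Theta_*$ may be replaced by $\theta$ in the last display.

Now take a weak limit point of $\zt$, or of $(\zt,y_n)$ in case 3. Almost surely it satisfies the limiting inequality for all $\theta$ in a countable dense subset of $\cS$. By continuity it does so on all of $\cS$.

\emph{Step 4: identification of the limit.} Let $(\bm Z,\bm z^*)$ be a weak limit point of the tight sequence $(\bm Z_n,\zt)$. By Step 3, $\bm z^*\in\cC$ almost surely. For $\bm z_n\to\bm z'$ as in Step 2, the definition of $\zt$ gives
\[
\|\zt-\bm Z_n\|^2\le\|\bm z_n-\bm Z_n\|^2+2R_n(\bm z_n).
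\]
Thus $\|\bm z^*-\bm Z\|\le\|\bm z'-\bm Z\|$ almost surely, simultaneously for all $\bm z'$ in a countable dense subset of $\cC$. Hence $\bm z^*=\Pi_\cC(\bm Z)$, and Lemma~\ref{lem:rep} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:explicit}]
Since $K(v^2/2)=e^{-v^2/2}$, the vectors $\bm H_0,\ldots,\bm H_p$ are orthogonal with respect to $\bm A$. If $\bm z=\sum_j\zeta_j\bm H_j$, then $\zeta_p=z_p$ and $\zeta_{p-1}=z_{p-1}$, because $\mathrm{He}_j$ is monic and has the parity of $j$. The projection therefore moves these two coordinates to the nearest points of their intervals and leaves the other $\zeta_j$ fixed. This is \eqref{eq:hermite}.

For (a) and (b) we argue along subsequences on which all $\lambda_{n,j}$ converge. The closed set $\cC$ is a proper subset of $\R^{p+1}$ exactly when $\lambda_p<\infty$, which proves (a). Odd Hermite polynomials vanish at zero, so only the term $j=q$ of \eqref{eq:hermite} affects coordinate $0$. If $\lambda_q=\infty$, then $J_q=\R$ and that coordinate equals $Z_0$.

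If $\lambda_q<\infty$, then $J_q$ contains $(-\infty,0]$, and the constraints at a pair of small angles $\pm\theta$ bound it above. Also $\sqrt Nh^{p+1}\le h\lambda_{n,q}\to0$. This gives \eqref{eq:intercept}, and it remains to show that this limit is not normal.

Write $Z_0=\alpha Z_q+G$, with $G$ normal and independent of $Z_q$. By Cram\'er's theorem, independent summands of a normal variable are normal or constant. So it suffices to exclude this for $\alpha Z_q-\mathrm{He}_q(0)(Z_q-\tau)^+$. This is a continuous piecewise linear function of $Z_q$ with two distinct slopes, since $\mathrm{He}_q(0)\ne0$. If the slopes have the same strict sign, its density has a jump. Otherwise it is nonconstant and bounded on one side. In neither case is it normal or constant.
\end{proof}

\section{Proofs of Propositions 1 and 2}\label{ap:ext}

\begin{proof}[Proof of Proposition~\ref{prop:trunc}]
Since $M_n\to\infty$, Lemma~\ref{lem:int} holds for the truncated weights, with the same limits. Only near angles have positive weight, and on them $\bar g\to g(0)\in I$ uniformly. The proofs of Lemmas~\ref{lem:center} and~\ref{lem:rep} therefore apply without the condition $\bar g(\cS)\subset I$. Now $R_n\equiv0$, so $\zt=\bm Z_n$.
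\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sphere}]
In polar coordinates the surface measure has the factor $\sin^{d-1}\theta$. With $\theta=hv$, this factor is at most $(hv)^{d-1}$, and it is asymptotic to $(hv)^{d-1}$ for bounded $v$. Since $2a>2p+1+d$, the proof of Lemma~\ref{lem:int} applies with $h^{-d}$ in place of $h^{-1}$. The same change of normalization gives Lemmas~\ref{lem:center} and~\ref{lem:rep}. Apart from this, the proofs of the two theorems use the dimension in four places.

First, in Step 1 of Theorem~\ref{thm:main}, $\Delta$ need not be a polynomial in $\bm s$. However, $|\bm s|^p\le d^{p/2}\max_k|s_k|^p$, so
\[
D(t\Delta)\le\sum_{k=1}^d\sum_\pm D\big(\pm td^{p/2}N^{-1/2}(s_k/h)^p\big).
\]
Hence \eqref{eq:R2} still implies \eqref{eq:L}. The converse is unchanged.

Second, in Step 3 of that proof, $\E|\bm\xi|\le Ch^dN^{-1/2}$ and $\Prob(\text{near})\ge c(hM_n)^d$. The second covariance term is thus $O(M_n^{-d})$.

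Third, consider Step 2 of Theorem~\ref{thm:limit}. A form of odd degree which is nonpositive near the origin vanishes. When $\lambda_q=0$, letting $\bm s\to\bm0$ along rays shows that the form $z_q$ is nonpositive. We subtract the form $\epsilon|\bm s|^q$ instead of $\epsilon\bm e_q$, which again gives a polynomial bounded above.

Fourth, $y_n$ is now a form of odd degree $p$. Choose finitely many points close to, and different from, the point of estimation, whose projections $\bm s_k$ are symmetric about the origin and determine forms of degree $p$. Every such form satisfies $\max_ky(\bm s_k)\ge c|y|$, where $|y|$ is the norm of its coefficients. The inequality persists, with $c/2$, under small perturbations of the points. Applying \eqref{eq:wall} at these points gives $y_n=O_P(1)$. The same inequality shows that $\cC$ is closed in case 3.
\end{proof}

\end{document}
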